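\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Globally Optimal Mode Scheduling in Switched Systems with Increasing Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns globally optimal schedules for smooth nonlinear systems with two modes, or with several on-off actuators that enter the dynamics and the cost affinely. The insertion gradient of such a system is Lipschitz in the Lebesgue measure of the set where modes are changed. We show that the sign of a one-sided Lipschitz constant $\kappa$ decides whether global optimization is tractable, when work is counted in exact simulations of the state and costate. If $\kappa>0$, meaning that each use of an actuator makes every other use more attractive, then optimal schedules have a bounded number of switching times, and an algorithm in the schedule space finds an $\epsilon$-optimal schedule in $O(\epsilon^{-1/2})$ simulations. This order is optimal in the worst case. For almost every price per unit of on-time, the same algorithm needs only $O(\log(1/\epsilon))$ simulations. If $\kappa=0$ the complexity is polynomial, and it is logarithmic outside a set of prices of any prescribed positive measure. If $\kappa<0$, every algorithm needs $\exp(\Omega(\epsilon^{-1/2}))$ simulations on some system. The upper bounds are polynomial in the number of actuators and do not involve the state dimension explicitly. The condition $\kappa\geq0$ holds for cooperative systems whose derivatives have prescribed signs. It permits exponentially many local minima, but excludes problems whose only optimum is a sliding mode.
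\end{abstract}

\section{Introduction}

A switched-mode system with $q$ on-off actuators has the state equation
\begin{equation}\label{state}
\dot x=f(t,x,v):=f_0(t,x)+\sum_{i=1}^q v_i\,g_i(t,x),
\end{equation}
where $x\in R^n$, the initial state is given, and the mode $v$ ranges over $V:=\{0,1\}^q$. The case $q=1$ contains every system with two modes. The scheduling problem is to choose a piecewise-constant function $v:[0,T]\to V$ that minimizes
\begin{equation}\label{cost}
J:=\int_0^T L(t,x,v)\,dt+\Phi(x(T)),
\end{equation}
where $L(t,x,v)=L_0(t,x)+\sum_i v_iL_i(t,x)$.

Many algorithms for this problem use the insertion gradient \cite{EWA}, which is the derivative of $J$ with respect to the length of a newly inserted mode. They insert one mode at a time \cite{AWEV}, change the modes on sets of positive measure \cite{WE,WEH,HLS}, or project from a relaxed problem \cite{VGBS,CM}. Their guarantees concern stationarity. Global optimality is available when the relaxed problem is convex, as for certain positive systems \cite{CMCCB}, since a relaxed solution can be rounded \cite{SBD}. There are also approximation schemes for special one-dimensional systems \cite{MSW}. Otherwise the usual recourse is dynamic programming or branch and bound, whose worst-case costs are exponential in the state dimension or in the number of time steps.

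We begin from an estimate of Wardi and Egerstedt \cite[Corollary 2]{WE}: flipping the modes on a set of measure $\lambda$ changes the insertion gradient at later times by at most $K\lambda$. Their convergence proof uses the size of this change. We examine its direction. Suppose that switching actuators on over a set of measure $\lambda$ lowers the marginal cost of every actuator, at every time, by at least $\kappa\lambda$. This always holds with $\kappa=-K$. We say that the system has \emph{increasing returns} if it holds with some $\kappa\geq0$.

Call a schedule $\epsilon$-optimal if its cost is within $\epsilon$ of the infimum. The worst-case number of simulations needed to find one is as follows.
\begin{itemize}
\item For $\kappa>0$ it is $O(\epsilon^{-1/2})$, the order needed to minimize a $C^2$ function of \emph{one} variable, and this order cannot be improved (Theorems 1 and 3).
\item For $\kappa=0$ it is $O(\epsilon^{-2}\log(1/\epsilon))$ (Theorem 2).
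\item For $\kappa<0$ it is at least $\exp(\Omega(\epsilon^{-1/2}))$, if the state dimension may grow as $\epsilon\to0$ (Theorem 3).
\end{itemize}
Moreover, add to $J$ a price $\theta$ per unit of on-time. If $\kappa>0$, our algorithm converges linearly to the global minimum for almost every $\theta$. If $\kappa=0$ it does so outside a set of prices whose measure the user prescribes. If $\kappa<0$, the exponential lower bound persists on a whole interval of prices.

The mechanism is the following. Increasing returns make $J$ a submodular set function. If $\kappa>0$, then $J$ remains submodular after a quadratic penalty on the total on-time is added. With the penalty centered at the correct on-time, the penalized cost grows quadratically around an optimal schedule in every direction. Hence only one scalar has to be searched for. Quadratic growth also confines the undecided modes to a number of time cells that stays bounded as the grid is refined.

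Several ingredients are known. Submodularity is the basis of monotone comparative statics \cite{Topkis}, including that of optimal growth \cite{Amir}. It has been used to approximate the best choice of time-independent binary inputs \cite{YBRST}. Submodular functions can be minimized efficiently on finite sets \cite{Lovasz,LSW}, and in time polynomial in $1/\epsilon$ on finite-dimensional boxes \cite{Bach,ALS}. Our bound for $\kappa=0$ and an arbitrary price is a direct use of that theory on a time grid. Refining a grid around a current solution is the proximity-scaling idea of \cite{HS}, discarding intervals in a scalar search is as in \cite{Shubert}, and nondegeneracy under generic linear perturbations goes back to \cite{SR}. We have not found in the literature the reduction to one scalar, the resulting optimal rate, the linear rate under a single generic price, or the bound on the number of switching times.

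Section II formulates the problem and recalls a result on submodular minimization. Section III presents and analyzes the algorithm. Section IV gives examples and the lower bounds, and Section V concludes the paper.

\section{Problem Formulation and Survey of Relevant Results}

Let $\Omega:=[0,T]\times\{1,\ldots,q\}$, let $\mu$ be the Lebesgue measure on $\Omega$, and let $M:=\mu(\Omega)=qT$. We identify a schedule with the set $\sigma:=\{(t,i):v_i(t)=1\}$, ignoring null sets. Thus $\mu(\sigma)$ is the total on-time. Let $\Sigma$ be the space of finite unions of intervals, and $\bar\Sigma$ the space of all measurable subsets of $\Omega$. Switching times lie in $(0,T)$ and are counted separately for each actuator. The analysis also uses relaxed controls, namely measurable functions $u:\Omega\to[0,1]$. The algorithm uses only schedules in $\Sigma$.

\begin{assumption}
There is a compact set $X\subset R^n$ that contains the state trajectory of every relaxed control. The functions $f_0,g_i,L_0,L_i$ are $C^2$ near $[0,T]\times X$, and $\Phi$ is $C^2$ near $X$.
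\end{assumption}

This assumption is in force throughout. Given $u$, define the costate by
\begin{equation}
\dot p=-\Big(\frac{\partial f}{\partial x}\Big)^Tp-\nabla_xL,\qquad p(T)=\nabla\Phi(x(T)),
\end{equation}
and the switching function by
\begin{equation}
\varphi_u(t,i):=p(t)^Tg_i(t,x(t))+L_i(t,x(t)).
\end{equation}
The insertion gradient is $\varphi_\sigma(t,i)$ for switching actuator $i$ on at time $t$, and $-\varphi_\sigma(t,i)$ for switching it off. The standard adjoint formula for the derivative of $J$ gives
\begin{equation}\label{deriv}
J(u')-J(u)=\int_0^1\!\int_\Omega(u'-u)\,\varphi_{u+s(u'-u)}\,d\mu\,ds.
\end{equation}

\begin{lemma}
There are constants $K>0$, $\Lambda>0$ and $\kappa\in[-K,K]$ such that every function $\varphi_u(\cdot,i)$ is $\Lambda$-Lipschitz and, whenever $u\leq u'$,
\begin{equation}\label{kappa}
\kappa\|u'-u\|_1\ \leq\ \varphi_u-\varphi_{u'}\ \leq\ K\|u'-u\|_1\quad\text{on }\Omega.
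\end{equation}
\end{lemma}

The proof is in the appendix. We fix such constants and assume that the algorithm knows them. A \emph{simulation} takes $\sigma\in\Sigma$ and returns $x$, $p$, $J(\sigma)$ and $\varphi_\sigma$ exactly. Complexity means the number of simulations.

For a price $\theta\in R$, define $J_\theta(\sigma):=J(\sigma)+\theta\mu(\sigma)$. This amounts to adding $\theta$ to each $L_i$, and it does not change $K$, $\Lambda$ or $\kappa$.

\begin{lemma}
For all $\sigma,\sigma'\in\bar\Sigma$, with $\Delta:=\mu(\sigma\triangle\sigma')$,
\begin{gather}
\|\varphi_\sigma-\varphi_{\sigma'}\|_\infty\leq K\Delta,\label{lip}\\
\Big|J(\sigma')-J(\sigma)-\int(1_{\sigma'}-1_\sigma)\varphi_\sigma\,d\mu\Big|\leq\frac K2\Delta^2,\label{smooth}
\end{gather}
and
\begin{multline}\label{sub}
J(\sigma\cup\sigma')+J(\sigma\cap\sigma')+\kappa\,\mu(\sigma\setminus\sigma')\,\mu(\sigma'\setminus\sigma)\\ \leq J(\sigma)+J(\sigma').
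\end{multline}
If one of $\sigma,\sigma'$ contains the other, then
\begin{equation}\label{nested}
J(\sigma')-J(\sigma)\leq\int(1_{\sigma'}-1_\sigma)\varphi_\sigma\,d\mu-\frac\kappa2\Delta^2.
\end{equation}
\end{lemma}

\begin{proof}
Comparing $u$ and $u'$ with $\max(u,u')$ in (\ref{kappa}) gives $\|\varphi_u-\varphi_{u'}\|_\infty\leq K\|u-u'\|_1$. This proves (\ref{lip}), and with (\ref{deriv}) it proves (\ref{smooth}). Inserting the left inequality of (\ref{kappa}) in (\ref{deriv}) gives (\ref{nested}).

For (\ref{sub}), let $A:=\sigma\setminus\sigma'$ and $B:=\sigma'\setminus\sigma$. Apply (\ref{deriv}) to the addition of $A$ to $\sigma'$, and to the addition of $A$ to $\sigma\cap\sigma'$. The controls along these two segments differ by $1_B$. By (\ref{kappa}), the first increment of $J$ is smaller than the second by at least $\kappa\mu(A)\mu(B)$.
\end{proof}

By (\ref{smooth}), $J$ is continuous in the metric $\mu(\sigma\triangle\sigma')$. Hence it has the same infimum $J^*$ on $\Sigma$ and on $\bar\Sigma$. We write $E(\sigma):=J(\sigma)-J^*$.

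A set function $F$ is \emph{submodular} if $F(A\cup B)+F(A\cap B)\leq F(A)+F(B)$ for all $A$ and $B$. We use the following known result as a subroutine.

\begin{proposition}[\cite{Lovasz,Vaidya}; see also \cite{LSW}]
Let $F$ be a real submodular function on the subsets of a $d$-element set, and let $R\geq2$. With $O(d^2\log(dR))$ evaluations of $F$, and polynomially many arithmetic operations, one can compute a set $A$ such that
\[
F(A)-\min F\leq(\max F-\min F)/R.
\]
\end{proposition}

Indeed, the Lov\'asz extension of $F$ is convex on $[0,1]^d$ and has the same minimum and maximum as $F$. Its value and a subgradient at a point are obtained from $d+1$ evaluations of $F$, and the least of these evaluations does not exceed that value. Vaidya's cutting-plane method reaches relative accuracy $1/R$ in $O(d\log(dR))$ steps.

\section{Algorithm for Global Mode-Scheduling Minimization}

We first establish the properties of optimal schedules on which the algorithm rests.

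\begin{lemma}
If $\kappa\geq0$ then $J$ has a minimizer in $\bar\Sigma$. For every minimizer $\sigma^*$, the function $\varphi^*:=\varphi_{\sigma^*}$ satisfies
\begin{equation}\label{sign}
\varphi^*\leq0\ \text{ a.e. on }\sigma^*,\qquad \varphi^*\geq0\ \text{ a.e. off }\sigma^*.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{sub}), $E(\sigma\cup\sigma')\leq E(\sigma)+E(\sigma')$. Choose $\sigma_j$ with $E(\sigma_j)\leq2^{-j}$. By continuity, $E(\bigcup_{j\geq k}\sigma_j)\leq2^{1-k}$. These unions decrease with $k$, so their intersection is a minimizer. By (\ref{nested}), $\int_A\varphi^*\,d\mu\leq0$ for every $A\subset\sigma^*$, and $\int_A\varphi^*\,d\mu\geq0$ for every $A$ disjoint from $\sigma^*$.
\end{proof}

Condition (\ref{sign}) is the stationarity condition of \cite{WE}. Section IV shows that it is far from sufficient, even when $\kappa>0$.

Let $c>0$ and $0\leq\gamma\leq\min\{\kappa,4c\}$. We say that a minimizer $\sigma^*$ has \emph{$(\gamma,c)$-growth} if, for all $\sigma\in\bar\Sigma$,
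\begin{equation}\label{growth}
E(\sigma)+\frac\gamma2\big(\mu(\sigma)-\mu(\sigma^*)\big)^2\ \geq\ c\,\mu(\sigma\triangle\sigma^*)^2.
\end{equation}

\begin{lemma}
(1). If $\kappa>0$, every minimizer has $(\kappa,\kappa/4)$-growth.

(2). Let $\kappa\geq0$ and $c>0$. For every price $\theta$ outside a set of Lebesgue measure at most $24cM$, the functional $J_\theta$ has a unique minimizer, and it has $(0,c)$-growth.
\end{lemma}

\begin{proof}
Let $a:=\mu(\sigma\setminus\sigma^*)$ and $b:=\mu(\sigma^*\setminus\sigma)$. By (\ref{sub}),
\begin{equation}\label{split}
E(\sigma)\geq E(\sigma\cup\sigma^*)+E(\sigma\cap\sigma^*)+\kappa ab.
\end{equation}

(1). With $\gamma=\kappa$, the left side of (\ref{growth}) is at least
\[
\kappa ab+\tfrac\kappa2(a-b)^2=\tfrac\kappa2(a^2+b^2)\geq\tfrac\kappa4(a+b)^2.
\]

(2). For each $\theta$ choose a minimizer $\sigma_\theta$ of $J_\theta$, and let $m(\theta):=\mu(\sigma_\theta)$. The function $W(\theta):=\min J_\theta$ is concave, and $m(\theta)$ is a supergradient of it. Hence $m$ is nonincreasing, $W$ is a primitive of $m$, and the Stieltjes measure $\nu:=-dm$ has mass at most $M$.

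The Hardy--Littlewood maximal inequality states that the set where $\sup_{s>0}\nu([\theta-s,\theta+s])/(2s)$ exceeds a number $\beta>0$ has measure at most $3M/\beta$. Take $\beta=1/(8c)$, and fix $\theta$ outside this set. Then $|m(\theta+s)-m(\theta)|\leq|s|/(4c)$ for all $s$, and so
\[
W(\theta+s)-W(\theta)-s\,m(\theta)\geq-s^2/(8c).
\]
Let $\mu(\sigma)=m(\theta)+z$. Since $J_\theta(\sigma)\geq W(\theta+s)-s\mu(\sigma)$, the choice $s=-4cz$ gives
\[
J_\theta(\sigma)-W(\theta)\geq-sz-s^2/(8c)=2cz^2.
\]
Apply this to $\sigma\cup\sigma_\theta$ and to $\sigma\cap\sigma_\theta$, and use (\ref{split}) for $J_\theta$. It follows that
\[
J_\theta(\sigma)-W(\theta)\geq2c(a^2+b^2)\geq c(a+b)^2,
\]
which also proves uniqueness.
\end{proof}

Thus one scalar perturbation yields quadratic growth in the whole infinite-dimensional schedule space. The next result shows that growth rules out chattering.

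\begin{lemma}
If $\sigma^*$ has $(\gamma,c)$-growth then, for all $\delta>0$,
\begin{equation}\label{margin}
\mu(\{|\varphi^*|\leq\delta\})\leq2\delta/c.
\end{equation}
Furthermore $\sigma^*\in\Sigma$, and its number $N$ of switching times satisfies $N\leq\Lambda/(2c)$. If $\kappa>0$ then also $N\leq\Lambda/\kappa$.
\end{lemma}

\begin{proof}
Let $A$ be contained in $\sigma^*$ or disjoint from it. By (\ref{nested}) and (\ref{sign}),
\begin{equation}\label{onesided}
0\leq E(\sigma^*\triangle A)\leq\int_A|\varphi^*|\,d\mu-\frac\kappa2\mu(A)^2.
\end{equation}
Since $\gamma\leq\kappa$, this and (\ref{growth}) give
\begin{equation}\label{mass}
c\,\mu(A)^2\leq\int_A|\varphi^*|\,d\mu.
\end{equation}
Apply (\ref{mass}) to the two parts of $\{|\varphi^*|\leq\delta\}$ inside and outside $\sigma^*$. Each has measure at most $\delta/c$, which proves (\ref{margin}).

Any $j$ distinct zeros of $\varphi^*$ contribute at least $j\delta/\Lambda$ to the left side of (\ref{margin}) when $\delta$ is small. So $\varphi^*$ has finitely many zeros, and $\sigma^*=\{\varphi^*<0\}\in\Sigma$.

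Each switching time is a zero of $\varphi^*$. Let $A$ consist of one interval of small length $s$ at each switching time, on the side where the actuator is off. Then (\ref{mass}) gives $cN^2s^2\leq N\Lambda s^2/2$, so $N\leq\Lambda/(2c)$. By (\ref{onesided}), the same argument applies with $\kappa/2$ in place of $c$.
\end{proof}

We now state the algorithm. Its parameters are an accuracy $\epsilon>0$, a constant $c\in(0,K]$, and a constant $\gamma$ with $0\leq\gamma\leq\min\{\kappa,4c\}$. For a target on-time $\lambda$, define
\begin{equation}
F_\lambda(\sigma):=J(\sigma)+\frac\gamma2\big(\mu(\sigma)-\lambda\big)^2.
\end{equation}
The penalty term violates the submodular inequality by exactly $\gamma\mu(\sigma\setminus\sigma')\mu(\sigma'\setminus\sigma)$. Since $\gamma\leq\kappa$, (\ref{sub}) shows that $F_\lambda$ is submodular.

\begin{algorithm}
{\it Step 0:} Set $k=0$ and $\mathcal L_0=\{\emptyset\}$.

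{\it Step 1:} Set $r=r_k:=2^{-k}M$ and $h:=T/\lceil4\Lambda T/(cr)\rceil$. Divide $\Omega$ into intervals (cells) of length $h$. Carry out Steps 2 and 3 for every $\sigma\in\mathcal L_k$.

{\it Step 2:} Simulate $\sigma$. Call a cell \emph{free} if $|\varphi_\sigma|\leq Kr+\Lambda h$ at its midpoint. Freeze every other cell: on if $\varphi_\sigma<0$ at its midpoint, and off otherwise. Let $\mathcal B(\sigma)$ be the family of unions of cells that agree with the frozen cells. If the free cells have total measure greater than $5Kr/c$, skip Step 3 for this $\sigma$.

{\it Step 3:} For every integer multiple $\lambda$ of $r/8$ such that $|\lambda-\mu(\sigma)|\leq17r/16$, minimize $F_\lambda$ over $\mathcal B(\sigma)$ by Proposition 1, with $R=3200(K/c)^3$. Call the result a candidate for $\lambda$.

{\it Step 4:} For each $\lambda$ that has candidates, retain one with the least value of $F_\lambda$. Let $\mathcal L_{k+1}$ consist of the retained schedules whose cost $J$ is within $cr^2/8$ of the least retained cost. If there are no candidates, stop and report failure.

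{\it Step 5:} If $cr^2/8\leq\epsilon$, return a member of $\mathcal L_{k+1}$ of least cost. Otherwise increase $k$ by one and go to Step 1.
\end{algorithm}

We have $\Lambda h\leq cr/4$ and $r/h\leq4\Lambda/c+q$. So whenever Step 3 is executed, the number of free cells is at most
\begin{equation}\label{d}
d:=\frac{5K}{c}\Big(\frac{4\Lambda}{c}+q\Big),
\end{equation}
which does not depend on $k$. Step 3 involves at most 18 values of $\lambda$. Hence each member of $\mathcal L_k$ costs $O(d^2\log d)$ simulations.

Two adjacent frozen cells cannot have opposite modes, since $\varphi_\sigma$ changes by at most $\Lambda h$ between their midpoints. Hence every simulated schedule has at most $2d$ switching times, however small $\epsilon$ is.

\begin{proposition}
Suppose that a minimizer $\sigma^*$ has $(\gamma,c)$-growth. Then Algorithm 1 does not fail, and at every stage $k$:

(1). Some $\sigma\in\mathcal L_k$ satisfies $\mu(\sigma\triangle\sigma^*)\leq r_k$.

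(2). Some member of $\mathcal L_{k+1}$ has $E\leq cr_k^2/8$, and all members have $E\leq cr_k^2/4$.
\end{proposition}

\begin{proof}
Statement (1) holds for $k=0$. Suppose that it holds for $k$, with the schedule $\sigma$. We prove (2) for $k$ and (1) for $k+1$.

{\it The frozen cells are correct.} By (\ref{lip}), throughout each cell $\varphi^*$ is within $Kr+\Lambda h/2$ of the midpoint value of $\varphi_\sigma$. So on a frozen cell $\varphi^*$ has the strict sign of that value, and by (\ref{sign}) $\sigma^*$ has the frozen mode there. On a free cell,
\[
|\varphi^*|\leq2Kr+3\Lambda h/2\leq5Kr/2.
\]
By (\ref{margin}), the free cells have total measure at most $5Kr/c$. Hence Step 3 is executed for $\sigma$.

Let $\lambda$ be a multiple of $r/8$ nearest to $\mu(\sigma^*)$, and let $e:=\mu(\sigma^*)-\lambda$. Then $|e|\leq r/16$, so this $\lambda$ is used in Step 3. Also $\gamma|e|\leq cr/4$.

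{\it The subroutine is accurate enough.} A member of $\mathcal B(\sigma)$ differs from $\sigma^*$ only on free cells. By (\ref{smooth}), its value of $F_\lambda-J^*$ lies between $0$ and
\[
\frac{5Kr}2\cdot\frac{5Kr}c+\frac K2\Big(\frac{5Kr}c\Big)^2+2c\Big(\frac{6Kr}c\Big)^2\leq\frac{100K^3r^2}{c^2}.
\]
So the error of the minimization in Step 3 is at most $cr^2/32$.

{\it The family $\mathcal B(\sigma)$ contains a good schedule.} Let $\sigma_h$ be the union of the cells that meet $\sigma^*$ in positive measure. Then $\sigma_h\in\mathcal B(\sigma)$. The set $A:=\sigma_h\setminus\sigma^*$ consists of at most $N$ intervals of length at most $h$, each having a switching time of $\sigma^*$ as an endpoint. By Lemma 5,
\[
\mu(A)\leq Nh\leq\frac r8,\qquad\int_A|\varphi^*|\,d\mu\leq\frac{N\Lambda h^2}2\leq\frac{cr^2}{64}.
\]
Using (\ref{onesided}) and $\gamma\leq\kappa$, we obtain
\begin{align*}
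F_\lambda(\sigma_h)-J^*&\leq\frac{cr^2}{64}-\frac\kappa2\mu(A)^2+\frac\gamma2\big(e+\mu(A)\big)^2\\
&\leq\frac\gamma2e^2+\frac{3cr^2}{64}.
\end{align*}
The schedule $\sigma'$ retained for $\lambda$ in Step 4 is at least as good as the candidate produced by $\sigma$. Therefore
\begin{equation}\label{upper}
F_\lambda(\sigma')-J^*\leq\frac\gamma2e^2+\frac{5cr^2}{64}.
\end{equation}

{\it The retained schedule is close to $\sigma^*$.} Let $\Delta:=\mu(\sigma'\triangle\sigma^*)$ and $z:=\mu(\sigma')-\mu(\sigma^*)$, so that $|z|\leq\Delta$. By (\ref{growth}),
\begin{align*}
F_\lambda(\sigma')-J^*&=E(\sigma')+\frac\gamma2z^2+\gamma ze+\frac\gamma2e^2\\
&\geq c\Delta^2-\frac{cr}4\Delta+\frac\gamma2e^2.
\end{align*}
With (\ref{upper}) this gives $\Delta(\Delta-r/4)\leq5r^2/64$. If $\Delta\geq r/2$, the left side would be at least $r^2/8$. Hence $\Delta<r/2=r_{k+1}$.

Finally, $\gamma e^2/2\leq cr^2/128$, so (\ref{upper}) gives $E(\sigma')\leq cr^2/8$. The least retained cost thus lies between $J^*$ and $J^*+cr^2/8$. It follows that $\sigma'\in\mathcal L_{k+1}$, and that every member of $\mathcal L_{k+1}$ has $E\leq cr^2/4$.
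\end{proof}

We can now state the main result. The constants implied by $O(\cdot)$ in the next two theorems are absolute.

\begin{theorem}
Suppose that Assumption 1 holds and that $\kappa>0$. Run Algorithm 1 with $\gamma=\kappa$ and $c=\kappa/4$, so that $d=(20K/\kappa)(16\Lambda/\kappa+q)$.

(1). An optimal schedule exists, and every optimal schedule has at most $\Lambda/\kappa$ switching times.

(2). The algorithm returns an $\epsilon$-optimal schedule after
\[
O\Big(d^2\log d\,\big(1+M\sqrt{\kappa/\epsilon}\,\big)\Big)
\]
simulations.

(3). For every $c'>0$, and for every price $\theta$ outside a set of measure at most $24c'M$, the same algorithm applied to $J_\theta$ uses
\[
O\Big(d^2\log d\,\big(1+\sqrt{\kappa/c'}\,\big)\log\big(2+\kappa M^2/\epsilon\big)\Big)
\]
simulations. In particular, for almost every $\theta$ the number of simulations is at most a $\theta$-dependent multiple of $\log(1/\epsilon)$ as $\epsilon\to0$.
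\end{theorem}

\begin{proof}
(1). This follows from Lemmas 3, 4(1) and 5.

(2). By Lemma 4(1), Proposition 2 applies, so the returned schedule is $\epsilon$-optimal. The last stage $\bar k$ satisfies $2^{\bar k}\leq\max\{1,M\sqrt{c/(2\epsilon)}\}$. The list $\mathcal L_{k+1}$ has at most one member for each multiple of $r_k/8$ in $[-17r_k/16,\,M+17r_k/16]$. Hence $|\mathcal L_{k+1}|\leq8\cdot2^k+18$. Summing over the stages gives the bound.

(3). Outside the exceptional set of Lemma 4(2), the minimizer $\sigma^*$ also has $(0,c')$-growth. For $k\geq1$, every $\sigma\in\mathcal L_k$ has $E(\sigma)\leq cr_k^2$ by Proposition 2. Hence $|\mu(\sigma)-\mu(\sigma^*)|\leq r_k\sqrt{c/c'}$. All targets $\lambda$ at stage $k$ therefore lie in one interval of length $2r_k\sqrt{c/c'}+17r_k/8$, and
\begin{equation}\label{list}
|\mathcal L_{k+1}|\leq16\sqrt{c/c'}+18.
\end{equation}
Multiply by the number of stages. The last assertion follows by letting $c'\to0$ along a sequence.
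\end{proof}

The case $\kappa=0$ also matters. For example, if $\Phi=0$ and the $L_i$ do not depend on $x$, then $\varphi_u(T,i)$ does not depend on $u$, so $\kappa$ cannot be positive.

\begin{theorem}
Suppose that Assumption 1 holds.

(1). Let $\kappa=0$ and $c\in(0,K]$, and let $d$ be given by (\ref{d}). For every price $\theta$ outside a set of measure at most $24cM$, the minimizer of $J_\theta$ is unique and has at most $\Lambda/(2c)$ switching times. For these prices, Algorithm 1 with $\gamma=0$ returns an $\epsilon$-optimal schedule after $O(d^2\log d\,\log(2+cM^2/\epsilon))$ simulations.

(2). Let $\kappa=0$. For every price, an $\epsilon$-optimal schedule can be computed with $O(d_0^2\log(d_0(2+KM^2/\epsilon)))$ simulations, where $d_0:=q+2\Lambda M^2/\epsilon$.

(3). Let $\kappa<0$. A schedule with $E\leq|\kappa|M^2/8+\epsilon$ can be computed within the bound of part (2).
\end{theorem}

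\begin{proof}
(1). Use Lemmas 4(2) and 5, Proposition 2, and (\ref{list}) with $c'=c$.

(2). Take $h:=T/\lceil2\Lambda MT/\epsilon\rceil$, so that there are at most $d_0$ cells. Freeze cells as in Step 2, with $\sigma=\emptyset$ and $r=M$. As before, a minimizer $\sigma^*$ agrees with the frozen cells, and $|\varphi^*|\leq2KM+2\Lambda h$ on the free ones. By (\ref{smooth}), the oscillation of $J$ on $\mathcal B(\emptyset)$ is at most $3KM^2+\epsilon$.

Define $\sigma_h\in\mathcal B(\emptyset)$ as before. By (\ref{sign}), a closed cell that meets both $\sigma^*$ and its complement in positive measure contains a zero of $\varphi^*$. Hence (\ref{nested}) gives $E(\sigma_h)\leq\Lambda hM\leq\epsilon/2$. Now apply Proposition 1 to $J$ on $\mathcal B(\emptyset)$, with $R=2+6KM^2/\epsilon$.

(3). The functional
\[
\tilde J(\sigma):=J(\sigma)+\tfrac12|\kappa|\,\mu(\sigma)\big(M-\mu(\sigma)\big)
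\]
has the form (\ref{cost}) once the accumulated on-time is added as a state. It satisfies Lemma 1 with the constants $2K$, $\Lambda$ and $0$. Since $0\leq\tilde J-J\leq|\kappa|M^2/8$, it suffices to apply part (2) to $\tilde J$.
\end{proof}

\section{Examples and Lower Bounds}

Increasing returns can be verified from the signs of derivatives, without solving the system. Condition (i) below says that the system is cooperative, with a monotone input \cite{AS}. Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the vector of ones.

\begin{proposition}
Suppose that on $[0,T]\times X$, for every $v\in V$ and every $i\geq1$:

(i). The off-diagonal entries of $\partial f/\partial x$ are nonnegative, and $g_i\geq0$.

(ii). The matrix $\partial g_i/\partial x$ and the $x$-Hessians of the components of $f$ are nonnegative.

(iii). The $x$-gradients and $x$-Hessians of $L$ and $\Phi$ are nonpositive, and $\nabla_xL_i\leq0$.

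Then (\ref{kappa}) holds with $\kappa=0$. Suppose further that, for some $a,b>0$ and $\alpha\geq0$, all entries of $\nabla^2\Phi$ are at most $-a$, $\mathbf 1^Tg_i\geq b$, and the diagonal entries of $\partial f/\partial x$ are at least $-\alpha$. Then (\ref{kappa}) holds with $\kappa=ab^2e^{-2\alpha T}$.
\end{proposition}

The proof is in the appendix. These conditions allow arbitrary smooth tariffs $L_i(t)$. They cover positive switched linear systems
\[
\dot x=\Big(A+\sum_iv_iB_i\Big)x+\sum_iv_ib_i,
\]
with $A$ Metzler and $B_i,b_i,x(0)\geq0$, when the objective is the tariff minus a convex increasing reward of a nonnegative linear output. With such an objective they also cover banks of tanks
\[
\dot x_j=w_j+\sum_ib_{ji}v_i-a_j\sqrt{x_j},
\]
where $w_j,a_j,x_j(0)>0$ and $b_{ji}\geq0$. On the other hand, by Lemma 3 they exclude problems whose infimum is attained only by a sliding mode. In particular, we make no claim of global optimality for the double-tank tracking problem of \cite{WE}.

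The class is not convex in disguise. Let $T=1$, $\kappa>0$, $\dot x_i=v_i$, $x(0)=0$, $L_0=0$, $L_i=3q\kappa/2$, and
\[
\Phi(x)=-\frac\kappa2\Big(\sum_ix_i\Big)^2-q\kappa\sum_ix_i^2.
\]
Then (\ref{kappa}) holds with $K=(2q+1)\kappa$, and we may take $\Lambda=\kappa$. For each of the $2^q$ constant schedules, $\varphi_\sigma\leq-q\kappa/2$ where an actuator is on and $\varphi_\sigma\geq q\kappa/2$ where it is off. By (\ref{smooth}), all of them are strict local minima, and the algorithm of \cite{WE} stops at any one of them. The cost with $j$ actuators on is $\kappa j(q-j)/2$, so only two of them are optimal. The bound of Theorem 1 is polynomial in $q$.

We next prove the lower bounds, by the classical device of a hidden bump \cite{NY}. They apply to algorithms, possibly randomized, that learn about the problem only through simulations.

\begin{theorem}
Let $q=1$ and $T=1$, and fix $K$, $\Lambda$ and $\kappa\in[-K,K]$. Consider an algorithm that uses at most $Q$ simulations. Suppose that it returns an $\epsilon$-optimal schedule with probability at least $1/2$ on every problem that satisfies Assumption 1 and Lemma 1 with these constants.

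(1). If $\kappa\geq0$ and $b:=\min\{K,\Lambda\}-\kappa>0$, then
\[
Q\geq\tfrac12\Big\lfloor\tfrac1{10}\sqrt{b/\epsilon}\Big\rfloor-1.
\]

(2). If $\kappa<0$ and $b:=\min\{|\kappa|,\Lambda\}$, then
\[
Q\geq2^{\ell-1}-1,\qquad\ell:=\Big\lfloor\tfrac1{64}\sqrt{b/\epsilon}\Big\rfloor.
\]
The problems used in (2) have state dimension $\ell+1$, and the bound holds for them at each price $|\theta|\leq b/8$.
\end{theorem}

\begin{proof}
Let $\beta(y):=\frac1{24}\max\{1-|y|^2,0\}^3$. In every dimension, $\beta$ is $C^2$, $|\nabla\beta|\leq1/4$, and the operator norm of $\nabla^2\beta$ is at most $1/2$.

In each part we construct $P$ problems. Each is obtained from a common base problem by subtracting a bump from $\Phi$. The bumps vanish outside disjoint open regions, and every $\epsilon$-optimal schedule ends in the region of its problem's bump. A simulation that ends outside that region gives the same answer as in the base problem.

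Fix the algorithm's random choices and run it on the base problem. Its queries and its output end in at most $Q+1$ of the regions. On each of the other problems it behaves identically, and fails. Averaging over the problems and the random choices gives $(Q+1)/P\geq1/2$. It remains to give the constructions; we may assume that the claimed bounds are positive.

(1). Let $P:=\lfloor\sqrt{b/\epsilon}/10\rfloor$, $\rho:=1/(2P)$, and $a:=\kappa+b/2$. Take $\dot x=v$, $x(0)=0$, $L=atv$, and
\[
\Phi_j(x)=-\frac a2x^2-b\rho^2\beta\Big(\frac{x-(2j-1)\rho}\rho\Big),\quad1\leq j\leq P.
\]
Here $\varphi_u(t)=at+\Phi_j'(\|u\|_1)$. Since $a\leq\Lambda$ and $\kappa\leq-\Phi_j''\leq K$, the problem has the required constants.

We have $\int_\sigma at\,dt\geq a\mu(\sigma)^2/2$, with equality for $\sigma=[0,\mu(\sigma)]$. Hence $J^*=-b\rho^2/24<-\epsilon$, while $J\geq0$ for every schedule that ends outside the bump.

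(2). For $1\leq j\leq\ell$, let $e_j(t):=\sin^3(2\pi\ell t)$ on $[(j-1)/\ell,\,j/\ell]$, and $e_j(t):=0$ elsewhere. These functions are $C^2$, with $\int e_j=0$ and $\int e_j^2=5/(16\ell)$. The vector $e(t):=(e_1(t),\ldots,e_\ell(t))$ satisfies $|e|\leq1$ and $|\dot e|\leq6\pi\ell$.

Take the states $y_0\in R$ and $y\in R^\ell$, starting at zero, with $\dot y_0=v$ and $\dot y=e(t)v$. Let $L=\theta v$ and $\rho:=5/(64\ell)$. For $z\in\{-1,1\}^\ell$ define
\[
\Phi_z=\frac b4\Big(y_0-\frac12\Big)^2-b\rho^2\beta\Big(\frac y\rho-z\Big).
\]
The $P=2^\ell$ open balls $|y-\rho z|<\rho$ are disjoint. The switching function is
\[
\varphi_u(t)=\theta+\frac b2\Big(y_0(1)-\frac12\Big)-b\rho\,e(t)^T\nabla\beta\Big(\frac{y(1)}\rho-z\Big).
\]
Its Lipschitz constant in $t$ is at most $6\pi\ell b\rho/4<b\leq\Lambda$. For $u\leq u'$ we have $0\leq\varphi_{u'}-\varphi_u\leq b\|u'-u\|_1$. So (\ref{kappa}) holds.

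The base cost $\theta y_0+\frac b4(y_0-\frac12)^2$ is least at $m:=\frac12-2\theta/b$, which lies in $[\frac14,\frac34]$. The relaxed control $u=m+\frac14\sum_jz_je_j$ takes values in $[0,1]$ and ends at $(y_0,y)=(m,\rho z)$. This point is a limit of endpoints of schedules in $\Sigma$. Hence $J^*$ lies below the least base cost by $b\rho^2/24>\epsilon$, and every $\epsilon$-optimal schedule ends in the ball indexed by $z$.
\end{proof}

Part (1) shows that the order $\epsilon^{-1/2}$ in Theorem 1 is optimal, and that exceptional prices cannot be avoided. In the coordinates $y_0$ and $y_0+y_j$, the system of part (2) satisfies condition (i) of Proposition 3. Hence cooperativity alone does not make the problem tractable.

\section{Conclusions}

For systems with two modes, or with affinely entering on-off actuators, the sign of $\kappa$ separates polynomial from exponential worst-case simulation complexity of global scheduling. When $\kappa>0$, the dependence on the accuracy is that of a one-dimensional search, and the schedules involved have a bounded number of switching times. When $\kappa\geq0$, one generic price gives linear convergence to the global minimum.

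The exact worst-case exponent for $\kappa=0$ remains open; our bounds place it between $1/2$ and $2$. We have not optimized the polynomial dependence on $K/\kappa$ and $\Lambda/\kappa$, and the value of $\kappa$ in Proposition 3 can be exponentially small in the horizon. Integration errors, dwell-time constraints and numerical experiments are left for future work.

\section{Appendix}

This appendix proves Lemma 1 and Proposition 3.

{\it Proof of Lemma 1.} By Assumption 1, the functions $x$, $p$, $\dot x$ and $\dot p$ are bounded uniformly over all relaxed controls. This gives the constant $\Lambda$.

Fix $u$, and evaluate all derivatives along its state and costate. Let $\Psi(\tau,t)$ be the transition matrix of $\partial f/\partial x$. Let $H_{xx}$ be the $x$-Hessian of $p^Tf+L$, and let
\[
\zeta_i:=(\partial g_i/\partial x)^Tp+\nabla_xL_i.
\]
For $\omega=(t,i)$ define $\xi_\omega(\tau):=\Psi(\tau,t)g_i(t,x(t))$ for $\tau\geq t$, and $\xi_\omega(\tau):=0$ for $\tau<t$. The derivatives of $x$, $p$ and $\varphi_u$ in the direction of a control variation $w$ are
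\begin{align*}
\delta x(\tau)&=\int_\Omega\xi_{\omega'}(\tau)\,w(\omega')\,d\mu(\omega'),\\
\delta p(t)&=\Psi(T,t)^T\nabla^2\Phi\,\delta x(T)\\
&\quad+\int_t^T\Psi(\tau,t)^T\Big(H_{xx}\,\delta x+\sum_jw_j\zeta_j\Big)d\tau,\\
\delta\varphi(t,i)&=g_i^T\delta p(t)+\zeta_i(t)^T\delta x(t).
\end{align*}
Substitution gives $\delta\varphi(\omega)=\int_\Omega\Gamma_u(\omega,\omega')w(\omega')\,d\mu(\omega')$. The kernel $\Gamma_u$ is symmetric, and for $\omega=(t,i)$ and $\omega'=(s,j)$ with $s<t$,
\begin{multline}\label{kernel}
\Gamma_u(\omega,\omega')=\xi_\omega(T)^T\nabla^2\Phi\,\xi_{\omega'}(T)\\
+\int_t^T\xi_\omega^TH_{xx}\,\xi_{\omega'}\,d\tau+\zeta_i(t)^T\xi_{\omega'}(t).
\end{multline}
The kernel is bounded uniformly in $u$. Choose $K>0$ with $|\Gamma_u|\leq K$, and $\kappa\in[-K,K]$ with $\Gamma_u\leq-\kappa$, for all $u$. Integrating $\delta\varphi$ along the segment from $u$ to $u'$, with $w=u'-u\geq0$, proves (\ref{kappa}).\hfill$\blacksquare$

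{\it Proof of Proposition 3.} The conditions are affine in $v$, so they also hold for relaxed controls. By (i), $\Psi\geq0$ and $\xi_\omega\geq0$. By (iii),
\[
p(t)=\Psi(T,t)^T\nabla\Phi+\int_t^T\Psi(\tau,t)^T\nabla_xL\,d\tau\leq0.
\]
Then (ii) and (iii) give $H_{xx}\leq0$ and $\zeta_i\leq0$. All three terms of (\ref{kernel}) are therefore nonpositive, so $\kappa=0$ is admissible.

Under the further conditions, $\partial f/\partial x+\alpha I\geq0$, and hence $\Psi(T,t)\geq e^{-\alpha T}I$. It follows that $\mathbf 1^T\xi_\omega(T)\geq be^{-\alpha T}$ for every $\omega$. The first term of (\ref{kernel}) is then at most $-ab^2e^{-2\alpha T}$.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{WE} Y. Wardi and M. Egerstedt, ``Algorithm for optimal mode scheduling in switched systems,'' arXiv:1107.3099, 2011.

\bibitem{EWA} M. Egerstedt, Y. Wardi, and H. Axelsson, ``Transition-time optimization for switched-mode dynamical systems,'' {\it IEEE Trans. Automatic Control}, vol. 51, 2006.

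\bibitem{AWEV} H. Axelsson, Y. Wardi, M. Egerstedt, and E. Verriest, ``Gradient descent approach to optimal mode scheduling in hybrid dynamical systems,'' {\it J. Optimization Theory and Applications}, vol. 136, 2008.

\bibitem{WEH} Y. Wardi, M. Egerstedt, and M. Hale, ``Switched-mode systems: gradient-descent algorithms with Armijo step sizes,'' {\it Discrete Event Dynamic Systems}, vol. 25, 2015.

\bibitem{HLS} M. Hahn, S. Leyffer, and S. Sager, ``Binary optimal control by trust-region steepest descent,'' {\it Mathematical Programming}, vol. 197, 2023.

\bibitem{VGBS} R. Vasudevan, H. Gonzalez, R. Bajcsy, and S. S. Sastry, ``Consistent approximations for the optimal control of constrained switched systems,'' arXiv:1208.0062, 2012.

\bibitem{CM} T. Caldwell and T. Murphey, ``Projection-based iterative mode scheduling for switched systems,'' arXiv:1709.02405, 2017.

\bibitem{CMCCB} P. Colaneri, R. H. Middleton, Z. Chen, D. Caporale, and F. Blanchini, ``Convexity of the cost functional in an optimal control problem for a class of positive switched systems,'' {\it Automatica}, vol. 50, 2014.

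\bibitem{SBD} S. Sager, H. G. Bock, and M. Diehl, ``The integer approximation error in mixed-integer optimal control,'' {\it Mathematical Programming}, vol. 133, 2012.

\bibitem{MSW} M. A. A. Mousa, S. Schewe, and D. Wojtczak, ``Optimal control for multi-mode systems with discrete costs,'' arXiv:1706.09886, 2017.

\bibitem{Topkis} D. M. Topkis, ``Minimizing a submodular function on a lattice,'' {\it Operations Research}, vol. 26, 1978.

\bibitem{Amir} R. Amir, ``Sensitivity analysis of multisector optimal economic dynamics,'' {\it J. Mathematical Economics}, vol. 25, 1996.

\bibitem{YBRST} I. Yang, S. A. Burden, R. Rajagopal, S. S. Sastry, and C. J. Tomlin, ``Approximation algorithms for optimization of combinatorial dynamical systems,'' {\it IEEE Trans. Automatic Control}, vol. 61, 2016.

\bibitem{Lovasz} L. Lov\'asz, ``Submodular functions and convexity,'' in {\it Mathematical Programming: The State of the Art}, Springer, 1983.

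\bibitem{Vaidya} P. M. Vaidya, ``A new algorithm for minimizing convex functions over convex sets,'' {\it Mathematical Programming}, vol. 73, 1996.

\bibitem{LSW} Y. T. Lee, A. Sidford, and S. C. Wong, ``A faster cutting plane method and its implications for combinatorial and convex optimization,'' in {\it Proc. FOCS}, 2015.

\bibitem{Bach} F. Bach, ``Submodular functions: from discrete to continuous domains,'' {\it Mathematical Programming}, vol. 175, 2019.

\bibitem{ALS} B. Axelrod, Y. P. Liu, and A. Sidford, ``Near-optimal approximate discrete and continuous submodular function minimization,'' in {\it Proc. SODA}, 2020.

\bibitem{HS} D. S. Hochbaum and J. G. Shanthikumar, ``Convex separable optimization is not much harder than linear optimization,'' {\it J. ACM}, vol. 37, 1990.

\bibitem{Shubert} B. O. Shubert, ``A sequential method seeking the global maximum of a function,'' {\it SIAM J. Numerical Analysis}, vol. 9, 1972.

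\bibitem{SR} J. E. Spingarn and R. T. Rockafellar, ``The generic nature of optimality conditions in nonlinear programming,'' {\it Mathematics of Operations Research}, vol. 4, 1979.

\bibitem{AS} D. Angeli and E. D. Sontag, ``Monotone control systems,'' {\it IEEE Trans. Automatic Control}, vol. 48, 2003.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, {\it Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\end{thebibliography}

\end{document}
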